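\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,proof}
\usepackage[square]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newcommand{\CPL}{\textbf{CPL}}
\newcommand{\CPLs}{\textbf{CPL*}}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\condf}{\mathsf{cond}^{\mathrm f}}
\newcommand{\conds}{\mathsf{cond}^{\mathrm s}}
\newcommand{\foc}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\useq}{\Rrightarrow}

\title{A Short Proof of the Equivalence Theorems\\
for Constructive Provability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simmons and Toninho showed that natural deduction and sequent calculus prove
the same judgments in each of their two variants of constructive provability
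logic, \CPL{} and \CPLs{}. We give one short, constructive argument for both
theorems, in their original setting: propositional logic over an arbitrary
converse well-founded accessibility relation. The argument adapts
normalization by evaluation to a logic in which weakening fails, and it needs
no prior proof of cut admissibility or identity expansion. For the focused
calculus of \CPLs{}, it establishes the equivalence for every placement of
polarity shifts, where the original theorem fixes one.
\end{abstract}

\noindent
Take two worlds $\beta$ and $\gamma$, with $\gamma$ accessible from $\beta$,
and three hypotheses:
\[
\mathsf p\,[\gamma]
\qquad\qquad
\mathsf p\supset\mathsf q\,[\gamma]
\qquad\qquad
(\Box\mathsf r\supset\bot)\supset\mathsf s\,[\beta]
\]
In the \emph{constructive provability logic} of \citet{ST12}, assuming
$\Box\mathsf r$ at $\beta$ amounts to assuming that $\mathsf r$ is provable at
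$\gamma$. Here it is not provable, so $\Box\mathsf r$ is refuted and
$\mathsf s$ follows. If we add the hypothesis $\mathsf r[\gamma]$, the
refutation is lost. If we add $\mathsf q[\gamma]$ instead, nothing changes,
because $\mathsf q[\gamma]$ was provable already.

The central results about this logic say that its natural deduction systems
are equivalent to cut-free sequent calculi: an ordinary one for the tethered
variant \CPL{}, and a focused one for the de-tethered variant \CPLs{}
\citep[Theorems~3 and~5]{ST12}. The original proofs treat the variants
separately, and each begins by establishing weakening, cut and identity for the
sequent calculus. Our example shows why this is hard for \CPLs{}. A focused
proof of a goal at $\beta$ may fire the rule $\mathsf p\supset\mathsf q$ and so
extend the context at $\gamma$, which is just where weakening is unavailable.
Cut is therefore proved simultaneously with a converse of cut. The resulting
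induction was too large for Agda's termination checker, and its termination was
verified by hand.

We avoid that induction. Call an extension of the context harmless for a world
$w$ if it leaves natural deduction provability unchanged at the worlds beyond
$w$. A focused proof of a goal at $w$ makes only harmless extensions: it
assumes something at $w$, or it records something that was already provable.
With harmless extension in place of inclusion, the familiar Kripke model of
normalization by evaluation \citep{BS91,Coq93,Ili13,AS19} can be built for
constructive provability logic. One induction on derivations takes natural
deduction into the model, and one induction on propositions reads a focused
proof back out. Neither induction enters the scope of a modality.

\subsection*{Outline}

Section~\ref{sec:nd} presents both variants by the same five rules and proves
the facts about natural deduction that we need. Section~\ref{sec:foc} presents
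the focused calculus and translates it into natural deduction.
Section~\ref{sec:model} builds the model and proves the equivalence. The two
theorems of Simmons and Toninho are derived in Sections~\ref{sec:cpls}
and~\ref{sec:cpl}, and Section~\ref{sec:conc} discusses related work.

\section{A uniform presentation of constructive provability logic}
\label{sec:nd}

Fix a set of worlds and an accessibility relation $\prec$, with transitive
closure $\prec^+$ and reflexive-transitive closure $\prec^*$. We say that $v$
is \emph{above} $w$ if $w\prec^+v$. The relation is assumed to be converse
well-founded: to prove or define something at $w$, we may suppose it proved or
defined at all worlds above $w$. The two variants differ in a single parameter,
the preorder $\sqsubseteq$:
\[
w\sqsubseteq v \text{ means } w=v \text{ in \CPL{}},
\qquad\qquad
w\sqsubseteq v \text{ means } w\prec^* v \text{ in \CPLs{}}.
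\]
Until the end of Section~\ref{sec:model}, everything applies to either choice.

\subsection{Natural deduction}

Propositions are built from atoms $Q$ as follows:
\[
A,B,C ::= Q \mid A\supset B\mid M
\qquad\qquad
M ::= \bot\mid\Diamond A\mid\Box A
\]
A context is a finite list of judgments $A[w]$. The rules only test membership
in contexts, and $\Gamma\subseteq\Delta$ means that every member of $\Gamma$ is
a member of $\Delta$. Each judgment $M[w]$ expresses a \emph{condition} on
provability above $w$:
\[
\begin{array}{lcl}
\cond_\Gamma(\bot[w]) & & \text{never holds},\\
\cond_\Gamma(\Diamond A[w]) & \text{iff} &
  \Gamma\vdash A[v]\text{ for some $v$ with }w\prec v,\\
\cond_\Gamma(\Box A[w]) & \text{iff} &
  \Gamma\vdash A[v]\text{ for every $v$ with }w\prec v.
\end{array}
\]
The rules are in Fig.~\ref{fig:nd}, where $\longrightarrow$ is implication in
the metalanguage. Unfolding the three conditions gives the rules of
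\citet{ST12}, their Fig.~1 for \CPL{} and their Fig.~3 for \CPLs{}. In
particular, $\bot$ has no introduction, and the last premise of its elimination
is vacuous.

\begin{figure}[t]
\[
\infer[\mathit{hyp}]{\Gamma\vdash A[w]}{A[w]\in\Gamma}
\qquad
\infer[{\supset}I]{\Gamma\vdash A\supset B[w]}{\Gamma,A[w]\vdash B[w]}
\qquad
\infer[{\supset}E]{\Gamma\vdash B[w]}
 {\Gamma\vdash A\supset B[w] & \Gamma\vdash A[w]}
\]
\[
\infer[MI]{\Gamma\vdash M[w]}{\cond_\Gamma(M[w])}
\qquad
\infer[ME]{\Gamma\vdash C[w]}
 {w\sqsubseteq v & \Gamma\vdash M[v] &
  \cond_\Gamma(M[v])\longrightarrow\Gamma\vdash C[w]}
\]
\caption{Natural deduction for \CPL{} and \CPLs{}}
\label{fig:nd}
\end{figure}

Provability at $w$ is defined inductively once provability above $w$ is known.
In every induction on derivations we regard conditions as side conditions. Thus
$MI$ has no subderivation, while the last premise of $ME$ supplies a
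subderivation, and an induction hypothesis, whenever its condition holds.

\subsection{Agreement above a world}

Write $\Gamma\sim_w\Delta$ if $\Gamma$ and $\Delta$ prove the same judgments at
all worlds above $w$. This is an equivalence relation, and by its definition
\begin{equation}\label{eq:agree}
\text{if $\Gamma\sim_w\Delta$ and $w\prec^*v$, then $\Gamma\sim_v\Delta$, and
$\cond_\Gamma(M[v])$ iff $\cond_\Delta(M[v])$.}
\end{equation}

\begin{theorem}[Metatheory of natural deduction]\label{thm:nd}~
\begin{itemize}
\item \emph{Locality:} If $\Gamma$ and $\Delta$ have the same hypotheses above
$w$, then $\Gamma\sim_w\Delta$. In particular, $\Gamma\sim_w(\Gamma,B[w])$.
\item \emph{Transfer:} If $\Gamma\sim_w\Delta$ and $\Delta\vdash B[w]$ for
every $B[w]\in\Gamma$, then $\Gamma\vdash A[w]$ implies $\Delta\vdash A[w]$.
\item \emph{Invariance:} If $\Gamma\vdash B[v]$, then $\Gamma$ and
$(\Gamma,B[v])$ prove the same judgments at every world.
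\end{itemize}
\end{theorem}

\begin{proof}
Call a relation $R$ on contexts a \emph{$w$-simulation} if
$\Gamma\mathrel R\Delta$ implies that
(i)~$\Gamma\sim_w\Delta$,
(ii)~$\Delta\vdash B[w]$ for every $B[w]\in\Gamma$, and
(iii)~$(\Gamma,B[w])\mathrel R(\Delta,B[w])$ for every $B$.
For contexts related in this way, $\Gamma\vdash A[w]$ implies
$\Delta\vdash A[w]$, by induction on the derivation. Indeed, (ii) handles
$\mathit{hyp}$, and any other rule can be reapplied in $\Delta$: its conditions
and its premises above $w$ carry over by (i), and its premises at $w$ carry
over by the induction hypothesis, using (iii) for ${\supset}I$.

\emph{Locality.} Let $R_w$ be the symmetric relation of having the same
hypotheses at $w$ and above. It satisfies (ii) and (iii), and it is contained
in $R_v$ for each $v$ above $w$. By induction on $w$ it therefore satisfies (i)
and is a $w$-simulation. Contexts with the same hypotheses above $w$ are
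related by $R_v$ for each $v$ above $w$, which proves the claim.

\emph{Transfer.} By locality, (i) survives adding $B[w]$ to both contexts. So
the relation ``(i) holds, and every hypothesis of $\Gamma$ at $w$ is in
$\Delta$'' is a $w$-simulation. Hence $\Delta\vdash A[w]$ always implies
$\Delta,B[w]\vdash A[w]$. This makes the relation ``(i) and (ii) hold'' a
$w$-simulation as well.

\emph{Invariance.} We show by induction on $w$ that the two contexts prove the
same judgments at $w$. The induction hypothesis says that
$\Gamma\sim_w(\Gamma,B[v])$. Each context proves every hypothesis of the other,
so transfer applies in both directions.
\end{proof}

\subsection{A note on the metalanguage}

The original proofs were carried out in constructive type theory, and ours are
constructive too. We never decide whether a condition holds, and we do not
require $\prec$ to be transitive, finite or finitely branching. Our proofs have
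not been machine-checked. They use no result from the literature.

\section{Focused sequent calculus}\label{sec:foc}

Give each atom an arbitrary but fixed polarity. Positive propositions $P$ and
negative propositions $N$ are
\[
P ::= Q^+\mid\dn N\mid M
\qquad
M ::= \bot\mid\Diamond P\mid\Box P
\qquad
N ::= Q^-\mid\up P\mid P\supset N
\]
The propositions $Q^+$, $\dn N$, $Q^-$ and $\up P$ are \emph{stable}, and $S$
ranges over the stable negative ones. A \emph{polarized context} contains only
stable positive propositions. There are four forms of sequent \emph{at $w$},
in which $\Gamma$ is polarized and $w\sqsubseteq v$:
\[
\Gamma\seq\foc{P[w]}
\qquad
\Gamma;\cdot\seq N[w]
\qquad
\Gamma;P[v]\seq N[w]
\qquad
\Gamma\seq N[v]\gg S[w]
\]
The rules are in Fig.~\ref{fig:foc}. The condition $\condf_\Gamma$ is defined
like $\cond_\Gamma$, with $\Gamma;\cdot\seq\up P[v]$ in place of
$\Gamma\vdash A[v]$. For \CPLs{} this is the calculus of
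\citet[Fig.~4]{ST12}.\footnote{That figure states $w\prec^*v$ only in
$\dn L$, which makes it hold throughout any derivation of a sequent
$\Gamma;\cdot\seq N[w]$. We have corrected a misprinted polarity in the
conclusion of rule $L$.}

\begin{figure}[t]
\[
\infer[QR^+]{\Gamma\seq\foc{Q^+[w]}}{Q^+[w]\in\Gamma}
\qquad
\infer[\dn R]{\Gamma\seq\foc{\dn N[w]}}{\Gamma;\cdot\seq N[w]}
\qquad
\infer[MR]{\Gamma\seq\foc{M[w]}}{\condf_\Gamma(M[w])}
\]
\[
\infer[{\supset}R]{\Gamma;\cdot\seq P\supset N[w]}{\Gamma;P[w]\seq N[w]}
\qquad
\infer[\up R]{\Gamma;\cdot\seq\up P[w]}{\Gamma\seq\foc{P[w]}}
\]
\[
\infer[\dn L]{\Gamma;\cdot\seq S[w]}
 {w\sqsubseteq v & \dn N[v]\in\Gamma & \Gamma\seq N[v]\gg S[w]}
\]
\[
\infer[L]{\Gamma;P[v]\seq N[w]}
 {P\text{ stable} & \Gamma,P[v];\cdot\seq N[w]}
\qquad
\infer[ML]{\Gamma;M[v]\seq N[w]}
 {\condf_\Gamma(M[v])\longrightarrow\Gamma;\cdot\seq N[w]}
\]
\[
\infer[QL^-]{\Gamma\seq Q^-[w]\gg Q^-[w]}{}
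\qquad
\infer[\up L]{\Gamma\seq\up P[v]\gg S[w]}{\Gamma;P[v]\seq S[w]}
\]
\[
\infer[{\supset}L]{\Gamma\seq P\supset N[v]\gg S[w]}
 {\Gamma\seq\foc{P[v]} & \Gamma\seq N[v]\gg S[w]}
\]
\caption{Focused sequent calculus}
\label{fig:foc}
\end{figure}

The \emph{erasure} $|\cdot|$ deletes the shifts $\up$ and $\dn$ from a
proposition or context. We erase silently whenever polarized syntax is used
with $\vdash$, $\sim_w$ or $\cond$. Our aim is to prove, by induction on $w$,
that
\begin{equation}\label{eq:goal}
\Gamma\vdash N[w]\quad\text{iff}\quad\Gamma;\cdot\seq N[w],
\qquad\text{for all polarized $\Gamma$ and $N$.}
\end{equation}
Call $w$ \emph{settled} if the induction hypothesis is available, that is, if
\eqref{eq:goal} holds at every world above $w$. Every world above a settled
world is settled. If $v$ is settled, then $\condf_\Gamma(M[v])$ is equivalent
to $\cond_\Gamma(M[v])$, and we use the two interchangeably.

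\begin{theorem}[De-focalization]\label{thm:defoc}
Let $w$ be settled.
\begin{itemize}
\item[(a)] If $\Gamma\seq\foc{P[w]}$, then $\Gamma\vdash P[w]$.
\item[(b)] If $\Gamma;\cdot\seq N[w]$, then $\Gamma\vdash N[w]$.
\item[(c)] If $\Gamma;P[v]\seq N[w]$ and $\Gamma\sim_w(\Gamma,P[v])$, then
$\Gamma,P[v]\vdash N[w]$.
\item[(d)] If $\Gamma\seq N[v]\gg S[w]$ and $\Gamma\vdash N[v]$, then
$\Gamma\vdash S[w]$.
\end{itemize}
\end{theorem}

\begin{proof}
By induction on the focused derivation, all of whose sequents are at settled
worlds. The rules $QR^+$ and $MR$ become $\mathit{hyp}$ and $MI$, and $QL^-$ is
trivial. For $\dn R$, $\up R$ and $L$, the claim is the induction hypothesis.
The same is true for $\dn L$, where $\mathit{hyp}$ gives $\Gamma\vdash N[v]$.
For ${\supset}R$, locality lets us apply (c), and ${\supset}I$ finishes. For
${\supset}L$, (a) and ${\supset}E$ give $\Gamma\vdash N[v]$, so (d) applies to
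the second premise.

For $\up L$ we are given $\Gamma\vdash P[v]$. Invariance lets us apply (c) and
then remove $P[v]$ from the resulting $\Gamma,P[v]\vdash S[w]$.

For $ML$, apply $ME$ to the hypothesis $M[v]$ of $(\Gamma,M[v])$. If its
condition holds in that context, then it holds in $\Gamma$ by
\eqref{eq:agree}. The induction hypothesis then gives $\Gamma\vdash N[w]$, and
transfer gives $\Gamma,M[v]\vdash N[w]$.
\end{proof}

\section{A Kripke model of focused proofs}\label{sec:model}

In this section $\Gamma$, $\Delta$ and $\Theta$ are polarized contexts. The
harmless extensions of the introduction form the preorders
\[
\Gamma\le_w\Delta\quad\text{iff}\quad
\Gamma\subseteq\Delta\text{ and }\Gamma\sim_w\Delta .
\]
By \eqref{eq:agree}, $\le_w$ is contained in $\le_v$ whenever $w\prec^*v$. We
give each form of sequent a semantic counterpart, again with $w\sqsubseteq v$:
\[
\begin{array}{lcl}
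\Gamma\models\foc{Q^+[v]} &\text{iff}& Q^+[v]\in\Gamma\\
\Gamma\models\foc{M[v]} &\text{iff}& \cond_\Gamma(M[v])\\
\Gamma\models\foc{\dn N[v]} &\text{iff}& \Gamma\models N[v]\\[5pt]
\Gamma;P[v]\models N[w] &\text{iff}&
  \Delta;\cdot\seq N[w]\text{ whenever }\Delta\ge_w\Gamma
  \text{ and }\Delta\models\foc{P[v]}\\[5pt]
\Gamma\models Q^-[v]\gg S[w] &\text{iff}& Q^-[v]=S[w]\\
\Gamma\models \up P[v]\gg S[w] &\text{iff}& \Gamma;P[v]\models S[w]\\
\Gamma\models P\supset N[v]\gg S[w] &\text{iff}&
  \Gamma\models\foc{P[v]}\text{ and }\Gamma\models N[v]\gg S[w]\\[5pt]
\Gamma\models N[v] &\text{iff}&
  \Delta;\cdot\seq S[w]\text{ whenever }\Delta\ge_v\Gamma
  \text{ and }\Delta\models N[v]\gg S[w]
\end{array}
\]
The last clause quantifies over all $\Delta$, all $S$ and all
$w\sqsubseteq v$. The definition is by recursion on the proposition labeled
$v$; the proposition labeled $w$ is never interpreted. Taking $\Delta=\Gamma$
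in the last clause gives
\begin{equation}\label{eq:run}
\Gamma\models N[v]\text{ and }\Gamma\models N[v]\gg S[w]
\quad\text{imply}\quad\Gamma;\cdot\seq S[w].
\end{equation}

The relations $\Gamma\models\foc{P[v]}$ and $\Gamma\models N[v]$ \emph{persist}
when $\Gamma$ is extended along $\le_v$, and the other two persist along
$\le_w$. For the two quantified clauses this is transitivity, for $M$ it is
\eqref{eq:agree}, and for atoms it is clear. The remaining clauses inherit it,
since $\le_w$ is contained in $\le_v$.

\begin{theorem}[Principles of the model]\label{thm:model}~
\begin{itemize}
\item \emph{Unit:} If $\Gamma\models\foc{P[v]}$, then $\Gamma\models\up P[v]$.
\item \emph{Bind:} Let $w\sqsubseteq v$ and $\Gamma\models\up P[v]$. If
$\Delta\models N[w]$ for every $\Delta\ge_w\Gamma$ with
$\Delta\models\foc{P[v]}$, then $\Gamma\models N[w]$.
\item \emph{Implication:} $\Gamma\models P\supset N[w]$ if and only if
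$\Delta\models N[w]$ for every $\Delta\ge_w\Gamma$ with
$\Delta\models\up P[w]$.
\item \emph{Erasure:} If $|N|=|N'|$, then $\Gamma\models N[w]$ if and only if
$\Gamma\models N'[w]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Unit.} Let $\Delta\ge_v\Gamma$ and $\Delta;P[v]\models S[w]$. By
persistence $\Delta\models\foc{P[v]}$, so $\Delta;\cdot\seq S[w]$.

\emph{Bind.} Let $\Delta\ge_w\Gamma$, $u\sqsubseteq w$ and
$\Delta\models N[w]\gg S[u]$. We need $\Delta;\cdot\seq S[u]$. Since
$\Delta\ge_v\Gamma$, $u\sqsubseteq v$ and $\Gamma\models\up P[v]$, it suffices
to show $\Delta;P[v]\models S[u]$. So let $\Theta\ge_u\Delta$ with
$\Theta\models\foc{P[v]}$. Then $\Theta\ge_w\Gamma$, so $\Theta\models N[w]$ by
assumption. Also $\Theta\models N[w]\gg S[u]$ by persistence, and
\eqref{eq:run} gives $\Theta;\cdot\seq S[u]$.

\emph{Implication.} By unit and bind, we may replace $\Delta\models\up P[w]$ by
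$\Delta\models\foc{P[w]}$ in the right-hand side. That side then implies the
left by \eqref{eq:run}. Conversely, let $\Gamma\models P\supset N[w]$,
$\Delta\ge_w\Gamma$ and $\Delta\models\foc{P[w]}$. If $\Theta\ge_w\Delta$ and
$\Theta\models N[w]\gg S[u]$, then $\Theta\models P\supset N[w]\gg S[u]$ by
persistence, so $\Theta;\cdot\seq S[u]$. Thus $\Delta\models N[w]$.

\emph{Erasure.} We use induction on $|N|$. By unit and bind,
$\Gamma\models\up\dn N_0[w]$ iff $\Gamma\models N_0[w]$, so we may delete all
leading pairs $\up\dn$ from $N$ and $N'$. If $|N|$ is an atom, the two are then
identical. If they are $\up M$ and $\up M'$, their clauses coincide, because
$\cond$ sees only erasures. Otherwise both are implications, and we use the
previous principle and the induction hypothesis.
\end{proof}

Every unpolarized $A$ is the erasure of some $N$, so we may write
$\Gamma\models A[w]$ for $\Gamma\models N[w]$ without specifying which.

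\subsection{From natural deduction to the model}

\begin{theorem}[Evaluation]\label{thm:eval}
Let $\Psi$ be an unpolarized context with $\Psi\vdash A[w]$. If
$\Psi\sim_w\Gamma$, and $\Gamma\models B[v]$ for every $B[v]\in\Psi$ with
$w\prec^*v$, then $\Gamma\models A[w]$.
\end{theorem}

\begin{proof}
By \eqref{eq:agree} and persistence, the two assumptions on $\Gamma$ remain
true if $\Gamma$ is replaced by any $\Delta\ge_w\Gamma$. They also remain true
if $w$ is replaced by a world above it. We argue by induction on the
derivation, for all $\Gamma$.

The case $\mathit{hyp}$ holds by assumption, and ${\supset}E$ is the
implication principle with $\Delta=\Gamma$. For ${\supset}I$ with premise
$\Psi,A[w]\vdash B[w]$, let $\Delta\ge_w\Gamma$ with $\Delta\models A[w]$.
Locality gives $(\Psi,A[w])\sim_w\Delta$, so the induction hypothesis gives
$\Delta\models B[w]$. The implication principle finishes the case.

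For the other two rules, choose any polarization of $M$. In $MI$, the condition
passes from $\Psi$ to $\Gamma$ by \eqref{eq:agree}, and unit applies. In $ME$,
the induction hypothesis for $\Psi\vdash M[v]$ gives $\Gamma\models\up M[v]$.
By bind, it suffices to show $\Delta\models C[w]$ when $\Delta\ge_w\Gamma$ and
$\cond_\Delta(M[v])$. In that case $\cond_\Psi(M[v])$ holds by
\eqref{eq:agree}. So the last premise supplies a subderivation of
$\Psi\vdash C[w]$, and we apply its induction hypothesis to $\Delta$.
\end{proof}

\subsection{From the model to focused proofs}

Semantic sequents yield focused ones under the same two provisos that appeared
in Theorem~\ref{thm:defoc}.

\begin{theorem}[Reification]\label{thm:reify}
Let $v$ be settled and $w\sqsubseteq v$.
\begin{itemize}
\item[(a)] If $\Gamma\models\foc{P[v]}$, then $\Gamma\seq\foc{P[v]}$.
\item[(b)] If $P[v]\in\Gamma$, then $\Gamma\models\foc{P[v]}$.
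\item[(c)] If $\Gamma;P[v]\models N[w]$ and $\Gamma\sim_w(\Gamma,P[v])$, then
$\Gamma;P[v]\seq N[w]$.
\item[(d)] If $\Gamma\models N[v]\gg S[w]$ and $\Gamma\vdash N[v]$, then
$\Gamma\seq N[v]\gg S[w]$.
\item[(e)] If $\Gamma\models N[v]$, then $\Gamma;\cdot\seq N[v]$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $v$. We use structural induction on the proposition labeled $v$, which is
$P$ in (a)--(c) and $N$ in (d)--(e), with everything else universally
quantified. Part (c) uses (b) for the same proposition; all other appeals are
to proper subformulas.

(a) For $Q^+$ use $QR^+$, for $M$ use $MR$, and for $\dn N$ use (e) and
$\dn R$.

(b) Here $P$ is stable, and the case $Q^+$ is the definition. For $\dn N$, let
$\Delta\ge_v\Gamma$ and $\Delta\models N[v]\gg S[u]$. Since
$\dn N[v]\in\Delta$, we have $\Delta\vdash N[v]$. So (d) and $\dn L$ give
$\Delta;\cdot\seq S[u]$.

(c) If $P=M$, the first assumption, taken at $\Delta=\Gamma$, is the premise of
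$ML$. If $P$ is stable, put $\Delta=(\Gamma,P[v])$. Then $\Delta\ge_w\Gamma$ by
the second assumption, and $\Delta\models\foc{P[v]}$ by (b). Hence
$\Delta;\cdot\seq N[w]$, and $L$ applies.

(d) For $Q^-$ use $QL^-$. For $\up P$, invariance gives
$\Gamma\sim_w(\Gamma,P[v])$, so (c) and $\up L$ apply. For $P\supset N$, (a)
gives $\Gamma\seq\foc{P[v]}$. Then $\Gamma\vdash P[v]$ by
Theorem~\ref{thm:defoc}(a), and $\Gamma\vdash N[v]$ by ${\supset}E$. Now (d)
for $N$ gives the second premise of ${\supset}L$.

(e) If $N$ is stable, then by \eqref{eq:run} it suffices to show
$\Gamma\models N[v]\gg N[v]$. This is the definition for $Q^-$, and it follows
from (a) and $\up R$ for $\up P$. For $P\supset N$, let $\Delta\ge_v\Gamma$
with $\Delta\models\foc{P[v]}$. The unit and implication principles give
$\Delta\models N[v]$, so $\Delta;\cdot\seq N[v]$ by (e) for $N$. This proves
$\Gamma;P[v]\models N[v]$. By locality we can apply (c) for $P$, and
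${\supset}R$ finishes.
\end{proof}

\begin{theorem}[Equivalence]\label{thm:main}
In both \CPL{} and \CPLs{}, over any converse well-founded accessibility
relation, and for every polarized context $\Gamma$, negative proposition $N$
and world $w$,
\[
|\Gamma|\vdash|N|[w]\quad\text{if and only if}\quad\Gamma;\cdot\seq N[w].
\]
\end{theorem}

\begin{proof}
By induction on worlds we may assume that $w$ is settled. The direction from
right to left is Theorem~\ref{thm:defoc}(b). For the other direction, each
$P[v]\in\Gamma$ with $w\prec^*v$ satisfies $\Gamma\models\up P[v]$, by
Theorem~\ref{thm:reify}(b) and unit. So Theorem~\ref{thm:eval} with
$\Psi=|\Gamma|$ gives $\Gamma\models N[w]$, and Theorem~\ref{thm:reify}(e)
gives $\Gamma;\cdot\seq N[w]$.
\end{proof}

\section{\CPLs{}, the de-tethered variant}\label{sec:cpls}

\citet[Fig.~5]{ST12} work with one polarization. The propositions $A^\oplus$
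and $A^\ominus$ insert into $A$ the fewest shifts that make it positive and
negative, respectively. The context $\Gamma^\circledcirc$ replaces each
hypothesis $A$ by $A^\oplus$, prefixed with $\dn\up$ if that is not stable.
Their theorem is a special case of ours.

\begin{theorem}[Equivalence for \CPLs{}]
In \CPLs{}, $\Gamma\vdash A[w]$ if and only if
$\Gamma^\circledcirc;\cdot\seq A^\ominus[w]$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main}, noting that $|\Gamma^\circledcirc|=\Gamma$ and
$|A^\ominus|=A$.
\end{proof}

The judgmental principles for the focused calculus, which the original
development establishes before the equivalence, now follow from it.

\begin{theorem}[Metatheory of the focused calculus]
Let $\Gamma$ and $\Delta$ be polarized.
\begin{itemize}
\item \emph{Hypothesis:} If $P[w]\in\Gamma$ and $|P|=|N|$, then
$\Gamma;\cdot\seq N[w]$.
\item \emph{Generalized weakening:} If $\Gamma$ and $\Delta$ have the same
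hypotheses above $w$, and every hypothesis of $\Gamma$ at $w$ is in $\Delta$,
then $\Gamma;\cdot\seq N[w]$ implies $\Delta;\cdot\seq N[w]$.
\item \emph{Substitution and its converse:} If $P$ is stable and
$\Gamma;\cdot\seq\up P[v]$, then $\Gamma,P[v];\cdot\seq N[w]$ if and only if
$\Gamma;\cdot\seq N[w]$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate each statement by Theorem~\ref{thm:main}. The first becomes
$\mathit{hyp}$, the second follows from locality and transfer, and the third is
invariance.
\end{proof}

\section{\CPL{}, the tethered variant}\label{sec:cpl}

The sequent calculus that \citet[Fig.~2]{ST12} give for \CPL{} is unfocused and
unpolarized. We write it with $\useq$ and show it in Fig.~\ref{fig:seq}, where
$\conds$ is defined like $\cond$ with $\useq$ in place of $\vdash$. To obtain
its proofs, we only have to forget the focusing in a tethered focused proof.

\begin{figure}[t]
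\[
\infer[\mathit{init}]{\Gamma\useq Q[w]}{Q[w]\in\Gamma}
\qquad
\infer[{\supset}R]{\Gamma\useq A\supset B[w]}{\Gamma,A[w]\useq B[w]}
\qquad
\infer[MR]{\Gamma\useq M[w]}{\conds_\Gamma(M[w])}
\]
\[
\infer[{\supset}L]{\Gamma\useq C[w]}
 {A\supset B[w]\in\Gamma & \Gamma\useq A[w] & \Gamma,B[w]\useq C[w]}
\]
\[
\infer[ML]{\Gamma\useq C[w]}
 {M[w]\in\Gamma & \conds_\Gamma(M[w])\longrightarrow\Gamma\useq C[w]}
\]
\caption{Unfocused sequent calculus for \CPL{}}
\label{fig:seq}
\end{figure}

\begin{theorem}[Equivalence for \CPL{}]
In \CPL{}, $\Gamma\vdash A[w]$ if and only if $\Gamma\useq A[w]$.
\end{theorem}

\begin{proof}
We use induction on worlds. At $w$, the condition $\conds$ agrees with $\cond$
by the induction hypothesis, and $\condf$ agrees with $\cond$ by
Theorem~\ref{thm:main}.

From right to left, use induction on the derivation. The rules $\mathit{init}$,
${\supset}R$ and $MR$ become $\mathit{hyp}$, ${\supset}I$ and $MI$, and $ML$
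becomes $ME$ applied to a hypothesis. For ${\supset}L$, we get
$\Gamma\vdash B[w]$ by ${\supset}E$, so invariance removes $B[w]$ from
$\Gamma,B[w]\vdash C[w]$.

From left to right, Theorem~\ref{thm:main} gives a derivation of
$\Gamma^\circledcirc;\cdot\seq A^\ominus[w]$. Since $\sqsubseteq$ is equality,
all of its rules act at $w$. Consider any of its sequents, with context
$\Theta$ and rightmost proposition $X$. We claim that $\Psi\useq|X|[w]$ for
every unpolarized $\Psi\sim_w\Theta$ that contains $|\Theta|$ and also the
erasure of the judgment after the semicolon or before $\gg$, if there is one.
The theorem is the case $\Psi=\Gamma$ at the root.

The claim follows by induction on the derivation, with locality maintaining
$\sim_w$ whenever a context grows. The rules $QR^+$ and $QL^-$ become
$\mathit{init}$. For $L$ and the four shift rules, use the induction hypothesis
with the same $\Psi$. The rules $MR$ and $ML$ become their namesakes by
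\eqref{eq:agree}. So does ${\supset}R$, using the induction hypothesis with
$(\Psi,|P|[w])$. So does ${\supset}L$, using it with $\Psi$ for the first
premise and with $(\Psi,|N|[w])$ for the second.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have derived both equivalence theorems for propositional constructive
provability logic from a single model. Each induction in the argument runs over
one world, one derivation or one proposition. There is no analysis of pairs of
derivations, no permutation of rules, and no termination metric for cuts. The
failure of weakening is absorbed by the preorders $\le_w$, and the facts needed
about them come from natural deduction, where they are easy to prove.

\subsection{Related work}

The logics, the calculi and the two equivalence theorems are due to
\citet{ST12}, following their workshop paper \citep{ST11}.
Theorem~\ref{thm:nd} is a form of their weakening, substitution and backwards
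substitution principles. Their proof for the focused calculus adapts the
structural focalization of \citet{Sim14}, which is also our source for stating
focalization by erasure. They describe the erasure form as more robust, but
prove the form with a fixed polarization. Focusing itself is due to
\citet{And92}. We know of no later proof of their theorems. The calculi for
intuitionistic G\"odel--L\"ob logic of \citet{GI21} and \citet{DGM24} are
different systems, whose rules do not reflect over derivability.

Our general method is well established. Normalization by evaluation goes back
to \citet{BS91}, and \citet{Coq93} presented it as soundness and completeness
for a Kripke model of contexts. \citet{Oka02} gave related semantic proofs of
cut elimination, and \citet{Bas11} proved focalization by phase models. The
closest antecedents of Section~\ref{sec:model} are the continuation-passing
Kripke models of \citet{Ili13}, from which we take unit, bind and the
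quantification over conclusions, and the normalization of polarized calculi by
\citet{AS19}. Interpreting positive propositions by values and negative ones by
the stacks that consume them comes from classical realizability
\citep{Kri09,Mun09,GL15}. The models of Ilik and of Abel and Sattler order
contexts by inclusion and rely on weakening, so they do not apply here as they
stand. What we add is the family of preorders $\le_w$, defined by natural
deduction provability, the use of the conclusion's world to choose among them,
and the provisos in Theorem~\ref{thm:reify} that keep reification within them.

\subsection{Future work}

A mechanization would test whether this proof removes the need to disable
Agda's termination checker. It would not affect the other caveat of the
original formalization, the positivity check, which concerns the definition of
the logic. We have also not considered first-order quantifiers, which the
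intended applications to logic programming require.

\end{document}
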